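# On the Optimal Compression Size for Geometric Alignment in Low Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Ye showed that a weighted point set of doubling dimension $\rho$ can be compressed to $(2/\epsilon)^\rho$ points while approximately preserving its alignment with any other set under the earth mover's distance. We determine how far this exponent can be lowered in $\mathbb R^d$. With the doubling dimension taken in its scale-invariant form, the optimal size is $(1/\epsilon)^\alpha$ up to logarithmic factors, where
$$\alpha=\rho\,(1-2^{-d/\rho})$$
if $\rho$ is an integer dividing $d$. A one-line recurrence gives $\alpha$ for every real $\rho\in[1,d]$. Whenever $d>\rho$, this is strictly smaller than both $\rho$ and the classical exponent $d/2$. The lower bound holds for any deterministic summary from which a good rigid transformation can be recovered. With $d-1$ in place of $d$, it also holds for randomized summaries and a second set of only $2d+1$ points. As by-products, we obtain the sharp exponent for the metric entropy of convex functions on doubling sets and, when $\alpha>2$, for the convergence of the empirical quadratic transport cost.

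## 1 Introduction

In geometric alignment, we move one weighted point set rigidly so that it matches another as well as possible. The quality of the match is commonly measured by the earth mover's distance (EMD). The problem arose in computer vision (Cohen and Guibas 1999), and it appears in higher dimensions in tasks such as matching the word embeddings of two languages (Zhang et al. 2017).

Alignment algorithms are expensive, so it is useful to shrink their input. Ding and Ye (2019) replace each pattern, independently of the other, by $(2/\epsilon)^\rho$ weighted cluster centers, where $\rho$ is the doubling dimension. This changes the cost of every transformation by a factor $1+O(\epsilon)$ and an additive $O(\epsilon)\Delta^2$, where $\Delta$ is the larger diameter. Their analysis uses only the triangle inequality. The squared Euclidean distance has more structure, and on smooth manifolds this structure is known to halve the exponent in related questions. One might therefore expect the right exponent to be either $\rho$ or $\rho/2$.

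We show that it is in general neither. The first $\rho$ ambient dimensions contribute $\rho/2$ to the exponent, the next $\rho$ contribute $\rho/4$, the next $\rho/8$, and so on. For example, a pattern of doubling dimension $10$ in $\mathbb R^{20}$ can be compressed to about $\epsilon^{-7.5}$ points, and this is optimal. The earlier exponents $\rho$ and $d/2$ both equal $10$ in this case.

Section 1.1 gives the definitions, and Section 1.2 describes earlier work and our ideas. Section 2 proves the upper bound, and Section 3 proves the matching lower bound.

### 1.1 Preliminaries

A *pattern* is a finite weighted point set in $\mathbb R^d$. We write $W_A$ for the total weight of a pattern $A$, $\mathbb B$ for the closed unit ball, and $t_+=\max\{t,0\}$.

**Definition 1 (EMD and alignment).** Let $A=\{a_i\}$ and $B=\{b_j\}$ have weights $\mu_i$ and $\beta_j$. Then
$$\mathcal{EMD}(A,B)=\frac1{\min\{W_A,W_B\}}\min_f\sum_{i,j}f_{ij}\|a_i-b_j\|^2,$$
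where $f\ge0$ has row sums at most $\mu_i$, column sums at most $\beta_j$, and total $\min\{W_A,W_B\}$. We write $\mathrm{OPT}$ for the minimum of $\mathcal{EMD}(A,\mathcal T(B))$ over all rigid transformations $\mathcal T$, including reflections. The larger of the two diameters is $\Delta$.

**Definition 2 (Doubling sets).** A set $X\subset\mathbb R^d$ is *$(K,\rho)$-doubling* if, for all $0<r\le R$, every subset of $X$ of diameter at most $R$ can be covered by $K(R/r)^\rho$ balls of radius $r$.

This is the scale-invariant form of the doubling dimension (Assouad 1983). Ding and Ye use the one-step form, in which every ball is covered by $2^\rho$ balls of half the radius. That form implies Definition 2 with $K=2^\rho$, so our upper bound applies to their inputs. Their analysis needs only Definition 2 to give size $O(\epsilon^{-\rho})$. The one-step form also depends on sphere-covering constants, and already assigns dimension $\log_27$ to the plane. Our optimality statements refer to Definition 2.

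**Definition 3 (Compression).** Let $\Gamma\ge1$. A pattern $S$ in the convex hull of $A$, with $W_S=W_A$, is an *$(\epsilon,\Gamma)$-compression* of $A$ if
$$|\mathcal{EMD}(S,B)-\mathcal{EMD}(A,B)|\le\epsilon\big(\Delta^2+\mathcal{EMD}(A,B)\big)$$
for every pattern $B$ with $W_B\ge W_A/\Gamma$.

Since $B$ is arbitrary, this covers all its rigid images. For equal total weights, $\Gamma=1$ suffices. For $n$ points of unit weight, $\Gamma=n$ suffices.

Throughout, $d$, $K$ and $\rho\in[1,d]$ are fixed, implicit constants may depend on them, and $\epsilon$ is sufficiently small. We write $\rho=m+\theta$ with $m=\lfloor\rho\rfloor$.

**Definition 4 (The exponent).** Let $\alpha(\cdot)$ be the continuous function that is linear between consecutive integers, equals the identity on $(-\infty,0]$, and satisfies
$$\alpha(i)=\frac{\rho+\alpha(i-\rho)}2\qquad(i=0,1,2,\dots).\tag{1}$$
We abbreviate $\alpha=\alpha(d)$.

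The slopes $\ell_i=\alpha(i)-\alpha(i-1)$ equal $1$ for $i\le0$, and
$$2\ell_i=(1-\theta)\ell_{i-m}+\theta\ell_{i-m-1}\qquad(i\ge1).\tag{2}$$
By induction, they are positive and nonincreasing, $\ell_i\le2^{-i/\lceil\rho\rceil}$, and $\alpha(i)<\rho$. Also $\ell_1=\dots=\ell_m=1/2>\ell_{m+1}$, so $\alpha<d/2$ when $d>\rho$. If $\rho$ is an integer dividing $d$, then (1) gives $\alpha=\rho(1-2^{-d/\rho})$.

### 1.2 Existing Results and Our Approach

The compression of Ding and Ye (2019) is based on $k$-center clustering. Ding, Liu, and Ye (2022) extended it to alignment with outliers, with the same exponent $\rho$.

By duality, squared Euclidean transport is governed by convex functions. Bronshtein (1976) proved that the bounded Lipschitz convex functions on a cube in $\mathbb R^d$ have metric entropy $\Theta(\epsilon^{-d/2})$. For $d>4$, this underlies the sampling rate $n^{-2/d}$ for the transport cost (Chizat et al. 2020) and for its rotation-invariant version (Kato and Wang 2025). Hundrieser, Staudt, and Munk (2022) showed that it is enough for one of the two measures to be low dimensional. They obtain the exponent $\rho$ on Lipschitz images of $\rho$-dimensional domains and $\rho/2$ on $C^2$ manifolds. For general doubling sets, we know of no earlier exponent below $\min\{\rho,d/2\}$.

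Our main step is to approximate a convex function on a doubling set by the maximum of about $\epsilon^{-\alpha}$ affine functions. We draw their slopes from the proximal map (Minty 1962; Moreau 1965) at a random location and a random scale. The best scale for a point depends on the shape of its set of approximate subgradients, and optimizing over shapes yields (1). The use of a convex set together with its polar is in the spirit of Arya, da Fonseca, and Mount (2012).

To turn this into a compression, we use three known tools: partial coloring (Beck 1981), repeated halving (Matoušek, Welzl, and Wernisch 1993), and duality of entropy (Artstein, Milman, and Szarek 2004). See Ullrich (2026) for related work on quadrature for general measures. Unequal total weights need an extra argument, because the error must be proportional to the matched weight.

The hard example is a product of sets defined by digit restrictions, a standard type of fractal (Bishop and Peres 2017). We schedule the digits according to (2), so that different coordinates are active at different scales. We then add $2d$ heavy points that cancel the first-order effect of any rigid motion.

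## 2 The Algorithm and Analysis

Let $\mathcal C$ be the class of convex $1$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $|f(0)|\le2$. Let $H(X,\epsilon)$ be the logarithm of its $\epsilon$-covering number in the supremum norm on $X$.

**Lemma 1.** *Let $X\subset\mathbb B$ be $(K,\rho)$-doubling. Every $f\in\mathcal C$ is within $5\epsilon$, on $X$, of a maximum of $O(\epsilon^{-\alpha}\log^2\frac1\epsilon)$ affine functions. Moreover, $H(X,\epsilon)=O(\epsilon^{-\alpha}\log^3\frac1\epsilon)$.*

*Proof.* Let $f^*$ be the convex conjugate of $f$, which is infinite outside $\mathbb B$. The affine minorant $\langle\cdot,y\rangle-f^*(y)$ of $f$ has error
$$\varphi_x(y)=f(x)+f^*(y)-\langle x,y\rangle\ge0$$
at $x$. For each power of two $r\in[\epsilon/2,1]$, fix a cover of $X$ by $O(r^{-\rho})$ balls of radius $r$. Choose uniformly at random such an $r$, then a center $c$ of its cover, and then a point $z\in3\mathbb B$. Define the random slope
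$$Y=\arg\min_y\Big(f^*(y)-\langle c,y\rangle+\frac r2\|y-z\|^2\Big).\tag{3}$$
We will show that every $x\in X$ satisfies
$$\Pr[\varphi_x(Y)\le3\epsilon]=\Omega\big(\epsilon^\alpha/\log\tfrac1\epsilon\big).\tag{4}$$

Fix $x$, and put $\varphi=\varphi_x$ and $G=\{y:\varphi(y)\le\epsilon\}$. This compact convex subset of $\mathbb B$ contains a subgradient $y_0$ of $f$ at $x$, for which $\varphi(y_0)=0$. By John's theorem, there is a centered, possibly degenerate ellipsoid $E$ such that a translate of $G$ lies between $E$ and $dE$. Let $b_1,\dots,b_d\in[0,1]$ be the semi-axes of $E$, and define $t_j\in[0,1]$ by $\epsilon^{t_j}=\max\{b_j,\epsilon\}$. Lemma 5 in the Appendix gives $s\in[0,1]$ with
$$\rho s+\sum_{j=1}^d\min\{t_j,(1-s-t_j)_+\}\le\alpha.\tag{5}$$
With probability $\Omega(\epsilon^{\rho s}/\log\frac1\epsilon)$, we have $r\in(\epsilon^s/2,\epsilon^s]$ and $\|x-c\|\le r$. Fix such $r$ and $c$, and let
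$$U=\{u:\ \|u\|\le r,\ \ |\langle u,y-y'\rangle|\le\epsilon/2\ \text{ for all }y,y'\in G\}.$$
If $\varphi(y)=\lambda\epsilon$ with $\lambda>1$, then $y_0+(y-y_0)/\lambda\in G$ by convexity. Hence
$$\langle u,y-y_0\rangle\le\tfrac12\max\{\epsilon,\varphi(y)\}\qquad\text{for all }u\in U\text{ and all }y.$$

Suppose that $z=y_1+(u+x-c)/r$ with $y_1\in G$ and $u\in U$. Every such $z$ lies in $3\mathbb B$. Up to an additive constant, the objective in (3) is then
$$\varphi(y)-\langle u,y-y_1\rangle+\frac r2\|y-y_1\|^2.$$
Comparing its values at $Y$ and $y_1$ gives
$$\varphi(Y)\le\epsilon+\langle u,Y-y_1\rangle\le\tfrac32\epsilon+\tfrac12\max\{\epsilon,\varphi(Y)\}.$$
Thus $\varphi(Y)\le3\epsilon$ for all $z$ in a translate of $G+U/r$.

To bound the volume of this set, use the axes of $E$ as coordinates. The set $G$ contains a box with half-sides $b_j/\sqrt d$, and $U$ contains one with half-sides $\min\{r,\epsilon/b_j\}/(4d^2)$. So $G+U/r$ contains a box whose $j$-th side is at least a constant times
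$$\max\Big\{b_j,\ \min\Big\{1,\frac{\epsilon}{rb_j}\Big\}\Big\}\ \ge\ \epsilon^{\min\{t_j,(1-s-t_j)_+\}}.$$
(When $b_j<\epsilon$, the left side is $1$.) Together with (5), this proves (4).

Now take an $\epsilon$-net of $X$ with $O(\epsilon^{-\rho})$ points. By (4) and a union bound, some $O(\epsilon^{-\alpha}\log^2\frac1\epsilon)$ slopes achieve error at most $3\epsilon$ at all net points. Since $\varphi_x(y)$ is $2$-Lipschitz in $x$, the error on $X$ is at most $5\epsilon$. The affine functions that are needed have bounded coefficients. Rounding these to multiples of $\epsilon$ and rescaling $\epsilon$ gives the entropy bound. $\square$

Next, let $X$ be a finite $(K,\rho)$-doubling set of diameter $1$ that contains the origin. Let $\mathcal H$ consist of the functions $h:X\to\mathbb R$ such that, for each $x\in X$, some $g_x\in\mathbb B$ satisfies
$$h(x')\ge h(x)+\langle g_x,x'-x\rangle-\|x'-x\|^2\qquad\text{for all }x'\in X.\tag{6}$$
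These functions are $2$-Lipschitz, and $\mathcal H$ is closed under adding constants.

Write $\mu[h]=\sum_x\mu(x)h(x)$. We call two measures $\mu,\nu$ on $X$ *$\eta$-close* if
$$\nu[(h-\eta)_+]\le\mu[h_+]\quad\text{and}\quad\mu[(h-\eta)_+]\le\nu[h_+]\qquad\text{for all }h\in\mathcal H.$$
Closeness obeys the triangle inequality. It is preserved when both measures are scaled, or when a common measure is added to them.

**Lemma 2.** *Let $n$ be sufficiently large, and let $x_1,\dots,x_n\in X$, with repetitions allowed. There is $\chi\in\{-1,0,1\}^n$, with sum zero and at least $n/4$ nonzero entries, such that $\mu=\sum_i\delta_{x_i}$ and $\nu=\sum_i(1+\chi_i)\delta_{x_i}$ are $O(n^{-1/\alpha}\log^{2+3/\alpha}n)$-close.*

*Proof.* Let $k_h=|\{i:h(x_i)>0\}|$. We first find $\chi$ such that, for some $\tau=O(n^{-1/\alpha}\log^{1+3/\alpha}n)$,
$$\big|\nu[h_+]-\mu[h_+]\big|\le\tau k_h\qquad\text{for all }h\in\mathcal H.\tag{7}$$
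It suffices to treat $0<k_h<n$. Indeed, the case $k_h=0$ is trivial, and if $k_h=n$ we can subtract $\min_ih(x_i)$ from $h$, since $\chi$ will have sum zero. For the remaining functions, $0\le h_+\le2$. Let $V\subset\mathbb R^n$ be the convex hull of $0$ and their vectors $\frac n{k_h}(h_+(x_i))_i$.

An element of $V$ lists the values of a function $v=\sum_h\lambda_h\frac n{k_h}h_+$, where $\lambda_h\ge0$ and $\sum\lambda_h\le1$. Put
$$D(x)=\sum_h\lambda_h\frac n{k_h}\mathbf 1[h(x)>0].$$
Then $0\le v\le2D$ and $\sum_iD(x_i)\le n$. Summing (6) over the functions with $h(x)>0$ gives
$$v(x')\ge v(x)+\langle g,x'-x\rangle-D(x)\|x'-x\|^2$$
for some $g$, depending on $x$, with $\|g\|\le D(x)$. Thus, for any $\Lambda>0$, the function $(v/\Lambda+\|\cdot\|^2)/3$ agrees on $\{D\le\Lambda\}$ with a member of $\mathcal C$, namely the maximum of the resulting affine minorants. At most $n/\Lambda$ indices have $D(x_i)>\Lambda$, and we can list these indices and their rounded values separately.

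By Lemma 1, $V$ can therefore be covered by cubes of half-side $\zeta=3\Lambda t$, the logarithm of whose number is
$$O\Big(t^{-\alpha}\log^3\frac1t+\frac n\Lambda\log\frac nt\Big).$$
Take $\Lambda=C\log n$ and $t=C(\log^3n/n)^{1/\alpha}$. For any fixed $\gamma>0$, a large constant $C$ makes this at most $\gamma n$. Then the symmetric convex body $\mathcal K=\overline{V-V}+\zeta[-1,1]^n$ contains $V$ and is covered by $e^{2\gamma n}$ Euclidean balls of radius $3\zeta\sqrt n$. We use the following result, in which $N(P,Q)$ is the number of translates of $Q$ needed to cover $P$.

**Claim 1** (Artstein, Milman, and Szarek 2004, Theorem 1)**.** *There are absolute constants $a,b>0$ such that every origin-symmetric convex body $\mathcal K\subset\mathbb R^n$, with polar $\mathcal K^\circ$, satisfies $N(\mathbb B^n,a\mathcal K^\circ)\le N(\mathcal K,\mathbb B^n)^b$. Here $\mathbb B^n$ is the Euclidean unit ball.*

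Set $\gamma=1/(20b)$ and $\tau=3a\zeta$. The claim, applied to $\mathcal K/(3\zeta\sqrt n)$, covers $\{\pm1\}^n$ by $e^{n/10}$ translates of $\tau n\mathcal K^\circ$. Hence more than $2^ne^{-n/8}$ sign vectors share both a translate and a coordinate sum. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. So two of these vectors differ in more than $n/4$ places. Half their difference is a vector $\chi\in\tau n\mathcal K^\circ$ with sum zero, and it satisfies (7).

It remains to deduce closeness. Let $q(u)=|\{i:h(x_i)>u\}|$. By (7),
$$\nu[(h-\tau)_+]\le\mu[(h-\tau)_+]+\tau q(\tau)\le\mu[h_+].$$
For the other direction, note that $q$ takes integer values in $[0,n]$. So there is $u=2\tau j$, with $0\le j\le\log_2n+1$, for which $q(u+2\tau)\ge q(u)/2$. Then
$$\nu[h_+]\ge\nu[(h-u)_+]\ge\mu[(h-u)_+]-2\tau q(u+2\tau)\ge\mu[(h-u-2\tau)_+].$$
Thus $\mu$ and $\nu$ are $2\tau(\log_2n+2)$-close. $\square$

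**Theorem 1.** *For every $\Gamma\ge1$, every $(K,\rho)$-doubling pattern $A\subset\mathbb R^d$ has an $(\epsilon,\Gamma)$-compression supported on $O\big(\epsilon^{-\alpha}\log^{4\alpha+4}(\Gamma/\epsilon)\big)$ of its points.*

*Proof.* Normalize so that $A$ has diameter $1$, contains the origin, and has a weight measure $\mu$ of total mass $1$. Move each point to its nearest neighbor in an $\epsilon$-net of $A$. The resulting measure $\mu_1$ is $2\epsilon$-close to $\mu$. Then round its weights to multiples of $1/W$, keeping the total mass. For a suitable integer $W=\Theta(\Gamma\epsilon^{-\rho-1})$, this gives $\mu_2$ with $\|\mu_2-\mu_1\|_1\le\epsilon/\Gamma$.

View $\mu_2$ as $W$ items in pile $0$, where an item in pile $j$ has weight $2^j/W$. Process the piles in increasing order. While the current pile has at least $n^*$ items, apply Lemma 2 to it. Delete the items with $\chi_i=-1$, and move those with $\chi_i=1$ to the next pile.

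There are $O(\log W)$ piles, and each takes $O(\log W)$ rounds. The final measure $\nu$ is therefore $O\big((n^*)^{-1/\alpha}\log^{4+3/\alpha}W\big)$-close to $\mu_2$. Choose $n^*=\Theta(\epsilon^{-\alpha}\log^{4\alpha+3}W)$ to make it $\epsilon$-close. Then $\nu$ has $O(n^*\log W)$ support points, as required.

For $h\in\mathcal H$, the function $h_+$ varies by at most $2$. Combining the three steps gives
$$\nu[(h-3\epsilon)_+]\le\mu[h_+]+\epsilon/\Gamma,\tag{8}$$
and the same with $\mu$ and $\nu$ exchanged. Adding a large constant to $h$ also gives $|\mu[h]-\nu[h]|\le4\epsilon$.

Now let $B$ have total weight at least $1/\Gamma$, and put $R=1+\max_j\|b_j\|$. For a vector $\psi$, define $h_\psi(x)=\max_j(\psi_j-\|x-b_j\|^2)$. Then $h_\psi/(2R)\in\mathcal H$. Linear programming duality gives
$$\mathcal{EMD}(\mu,B)=\begin{cases}\dfrac1{W_B}\max_\psi\Big(\sum_j\beta_j\psi_j-\mu[(h_\psi)_+]\Big)&\text{if }W_B\le1,\\[2mm]\max_{\psi\le0}\Big(\sum_j\beta_j\psi_j-\mu[h_\psi]\Big)&\text{if }W_B>1.\end{cases}$$
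In the first case, take an optimal $\psi$ for either measure, lower all its entries by $6R\epsilon$, and apply (8). In the second case, keep the same $\psi$. Either way,
$$|\mathcal{EMD}(\nu,B)-\mathcal{EMD}(\mu,B)|\le8R\epsilon.$$
Some $a_i$ and $b_j$ are within distance $\sqrt{\mathcal{EMD}(A,B)}$, so
$$R\le2+\Delta+\sqrt{\mathcal{EMD}(A,B)}\le4\big(\Delta^2+\mathcal{EMD}(A,B)\big).$$
Rescaling $\epsilon$ finishes the proof. $\square$

Theorem 1 can replace the clustering step in the framework of Ding and Ye.

> **Algorithm 1: Alignment after compression**
>
> 1. Set $\Gamma=\max\{W_A/W_B,\,W_B/W_A\}$.
> 2. Construct $(\epsilon,\Gamma)$-compressions $S_A$ and $S_B$ as in Theorem 1.
> 3. Run any alignment method on $(S_A,S_B)$ and return its transformation.

Applying Definition 3 twice, the cost of every $\mathcal T$ changes by at most $3\epsilon\big(\Delta^2+\mathcal{EMD}(A,\mathcal T(B))\big)$. A $c$-approximation in Step 3 thus costs at most $c(1+O(\epsilon))\mathrm{OPT}+O(c\epsilon)\Delta^2$ on $(A,B)$. This is the guarantee of their Theorem 1.

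## 3 The Lower Bound

We first build a doubling set on which a single convex function separates every point from all the others.

**Lemma 3.** *Let $1\le k\le d$, and let $L$ be a large integer. There are a finite set $X\subset[0,1]^k$, vectors $y_x\in[0,1]^k$, and a function $F:X\to[0,k]$ with the following properties.*

*(a) $|X|=\Theta(2^{\alpha(k)L})$, and $X$ is $(K,\rho)$-doubling for some $K$ depending only on $d$.*

*(b) $F(x')-F(x)-\langle y_x,x'-x\rangle\ge2^{-L-4}$ whenever $x'\ne x$.*

*(c) Define*
$$\sigma(x',x)=\|x'-x\|^2+2\big(F(x')-F(x)-\langle y_x,x'-x\rangle\big)\tag{9}$$
*and $\eta=\min_{x'\ne x}\sigma(x',x)\ge2^{-L-3}$. Then $X$ can be split into pairs, on each of which $\sigma=\eta$ in both orders.*

*Proof.* Put $p_j=L(1-\ell_j)$. This sequence is nondecreasing and vanishes for $j\le0$. Let $J$ be the set of positive integers $p$ with $\lfloor\theta p\rfloor>\lfloor\theta(p-1)\rfloor$. Coordinate $j$ uses the binary positions
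$$S_j=\big(\mathbb Z\cap(p_{j-m},p_j]\big)\cup\big(J\cap(p_{j-m-1},p_{j-m}]\big).$$
Let $X_j=\{\sum_{p\in S_j}\omega_p2^{-p}:\omega_p\in\{0,1\}\}$ and $X=X_1\times\dots\times X_k$. For integer $\rho$, the first $\rho$ coordinates use the positions in $(0,L/2]$, the next $\rho$ use $(L/2,3L/4]$, and so on.

By (2), $|S_j|$ is within $3$ of
$$L(\ell_{j-m}-\ell_j)+\theta L(\ell_{j-m-1}-\ell_{j-m})=L\ell_j.$$
This gives the size of $X$.

A position in $(p_{i-1},p_i]$ can be used only by the coordinates $i,\dots,i+m-1$, and by coordinate $i+m$ if the position is in $J$. So any $u$ consecutive positions carry at most $\rho u+1$ free digits. A half-open dyadic cube thus contains at most $2^{\rho u+1}$ occupied subcubes $u$ levels below it. Since a set of diameter $R$ meets at most $2^k$ dyadic cubes of any side at least $R$, (a) follows.

List $X_j$ as $\xi_0<\dots<\xi_{n_j-1}$. Define $y_j(\xi_i)=i/n_j$, $F_j(\xi_0)=0$, and
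$$F_j(\xi_{i+1})-F_j(\xi_i)=\frac{i+1/2}{n_j}(\xi_{i+1}-\xi_i).$$
Then
$$F_j(\xi')-F_j(\xi)-y_j(\xi)(\xi'-\xi)\ge\frac{|\xi'-\xi|}{2n_j},$$
with equality for neighbors. The smallest gap in $X_j$ is $\gamma_j=2^{-\max S_j}\ge2^{-p_j}$, and $n_j\le2^{L\ell_j+3}$. So (b) holds with $F(x)=\sum_jF_j(x_j)$ and $y_x=(y_j(x_j))_j$.

For (c), choose $j$ minimizing $\gamma_j^2+\gamma_j/n_j$, and pair the points that differ only in the last free digit of coordinate $j$. $\square$

We obtain two gadgets $(Z,y,F)$ in $\mathbb R^d$.

* The *flat gadget* is the output of Lemma 3 with $k=d$.
* The *lifted gadget* starts from Lemma 3 with $k=d-1$. Its points are $z=(x,F(x))$, its vectors are $y_z=(y_x,-1)$, and its function $F$ is then replaced by zero. The lift is bi-Lipschitz by (b), so $Z$ is $(O(1),\rho)$-doubling.

Define $\sigma$ on either gadget by (9). In both cases, $\sigma(z,z)=0$, and $\sigma(z',z)\ge\max\{\eta,\|z'-z\|^2\}$ for $z'\ne z$. Moreover,
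$$\|z'-(z+y_z)\|^2=\sigma(z',z)-2F(z')+2F(z)+\|y_z\|^2.\tag{10}$$

To make an alignment instance, take measures $\mu_\pm,\nu_\pm$ on $Z$. For the flat gadget, all four have mass $1$. For the lifted gadget, $\mu_\pm$ have mass at least $1$, $\nu_+$ has mass $1$, and $\nu_-=0$. Let
$$P=\{\pm(i+1)e_i:1\le i\le d\},\qquad g=(1,\dots,1)/\sqrt d,$$
and let $w,\kappa\in(0,1)$ be constants.

* $A$ consists of the points of $P$ with weight $1$, and the points $\pm(g+\kappa z)$ with weights $w\mu_\pm(z)$.
* $B$ contains the points $b=\pm(g+\kappa(z+y_z))$ with weights $\beta_b=w\nu_\pm(z)$. We call $b^\circ=\pm(g+\kappa z)$ the *home* of $b$. For each $p\in P$, it also contains one point of weight $1$ with home $p$, placed as follows.

Write the home of each gadget point $b$ as an affine combination $\sum_pc_{bp}\,p$ with bounded coefficients. Place the point with home $p$ at $p-\sum_b\beta_bc_{bp}(b-b^\circ)$, where the sum is over the gadget points. Then every point of $B$ is within $O(\kappa)$ of its home, and
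$$\sum_{b\in B}\beta_b\langle b-b^\circ,\xi(b^\circ)\rangle=0\quad\text{for every affine map }\xi:\mathbb R^d\to\mathbb R^d.\tag{11}$$

Write $\Phi(\mathcal T)=W_B\cdot\mathcal{EMD}(A,\mathcal T(B))$. For a sign $s$, let $\Sigma_s$ be the least total $\sigma$-cost of sending all of $\nu_+$ into $\mu_s$ and all of $\nu_-$ into $\mu_{-s}$, with $\mu_\pm$ serving as capacities.

**Lemma 4.** *The constants $w,\kappa$ can be chosen, depending only on $d$, so that every such instance has a number $\Phi_0$ with the following properties.*

*(a) $\Phi(sI)\le\Phi_0+w\kappa^2\Sigma_s$ for both signs $s$.*

*(b) If $\Phi(\mathcal T)\le\min\Phi+\kappa^2$, then $\Phi(\mathcal T)\ge\Phi_0+\frac45w\kappa^2\Sigma_s$, where $s$ is the sign of $\langle\mathcal T(g),g\rangle$.*

*Proof.* Both patterns consist of clusters of radius $O(\kappa)$ around points of $Q=P\cup\{\pm g\}$. Consider a flow between $A$ and $sB$ that stays within the clusters. By (10), its cost is $\Phi_0+w\kappa^2\Sigma$, where $\Sigma$ is the $\sigma$-cost of the corresponding flows on $Z$. The number $\Phi_0$ depends neither on the flow nor on $s$, because all of $B$ is matched, and either all of $A$ is matched or $F=0$. This proves (a), and it shows that $\min\Phi=O(\kappa^2)$.

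The only rigid transformations that map $P\cup\{g\}$ into $Q$ are $\pm I$. Indeed, such a map preserves the unique farthest pair $\pm(d+1)e_d$, so it fixes the origin. Comparing norms, it sends each $e_i$ to $\pm e_i$ and $g$ to $\pm g$, which forces all the signs to agree.

Let $\mathcal T$ be as in (b). The clusters of $B$ at $P\cup\{g\}$ have weight at least $w$, so $\mathcal T$ maps each point of $P\cup\{g\}$ to within $O(\kappa/\sqrt w)$ of $Q$. By compactness, for fixed $w$ and small $\kappa$, $\mathcal T$ is as close as we wish to $I$ or $-I$. Replacing $A$ and $\mathcal T$ by their negatives if necessary, assume that it is close to $I$.

Every edge within a cluster is now cheaper than every edge between clusters. In each cluster, $A$ has at least as much weight as $B$, so any flow between clusters can be rerouted within them. Hence an optimal flow $f$ stays within the clusters. Let $\Sigma\ge\Sigma_+$ be its $\sigma$-cost.

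Put $\xi(a)=\mathcal T^{-1}(a)-a$, and let $\xi_0$ be its linear part. Since $P$ affinely spans $\mathbb R^d$, the formula $\|\xi\|^2=\sum_{p\in P}\|\xi(p)\|^2$ defines a norm on affine maps. We have
$$\begin{aligned}\|a-\mathcal T(b)\|^2={}&\|a-b\|^2+\|\xi(a)\|^2-2\langle b-b^\circ,\xi(b^\circ)\rangle\\&+2\langle a-b^\circ,\xi(a)\rangle-2\langle b-b^\circ,\xi_0(a-b^\circ)\rangle.\end{aligned}$$
The second line is at least $-C\|\xi\|\,\|a-b^\circ\|$, where $C$ depends only on $d$.

Sum this identity against $f$. The first term gives $\Phi_0+w\kappa^2\Sigma$, the second gives at least $\|\xi\|^2$, and the third vanishes by (11). Only gadget edges have $a\ne b^\circ$, and they carry total weight at most $2w$. Cauchy–Schwarz and $\sigma(z',z)\ge\|z'-z\|^2$ thus give $\sum f_{ab}\|a-b^\circ\|\le w\kappa\sqrt{2\Sigma}$. Therefore
$$\Phi(\mathcal T)\ge\Phi_0+w\kappa^2\Sigma+\|\xi\|^2-Cw\kappa\sqrt{2\Sigma}\,\|\xi\|\ge\Phi_0+\Big(1-\frac{C^2w}2\Big)w\kappa^2\Sigma.$$
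Choose $w\le2/(5C^2)$ first, and then choose $\kappa$. $\square$

A *summary scheme* encodes $A$ as a bit string without seeing $B$. From this string and all of $B$, it must output a transformation of cost at most $(1+\epsilon)\mathrm{OPT}+\epsilon\Delta^2$. Its running time is unrestricted.

**Theorem 2.** *There is $K$, depending only on $d$, such that the following hold for $(K,\rho)$-doubling patterns $A$. They hold even if all patterns lie in a fixed ball and have diameter at least $1$.*

*(i) A deterministic scheme that works for all $B$ with $W_B=W_A$ needs $\Omega(\epsilon^{-\alpha(d)})$ bits. Moreover, for some $A$, every $(\epsilon,1)$-compression has $\Omega(\epsilon^{-\alpha(d)}/\log\frac1\epsilon)$ points.*

*(ii) Let $d\ge2$. A randomized scheme that succeeds with probability $2/3$ on each instance needs $\Omega(\epsilon^{-\alpha(d-1)})$ bits, even if $B$ has $2d+1$ points and $1\le W_A/W_B=O(\epsilon^{-\rho})$.*

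*Proof.* In our instances, $A$ lies in the union of $P$ and two similar copies of $Z$, so it is $(K,\rho)$-doubling. A valid output satisfies $\Phi(\mathcal T)\le\min\Phi+C'\epsilon$ for a constant $C'$. Let $L$ be the largest integer with $w\kappa^22^{-L-5}>C'\epsilon$, so that $2^L=\Theta(1/\epsilon)$. By Lemma 4, the sign of $\langle\mathcal T(g),g\rangle$ must be $s$ whenever
$$\tfrac45\Sigma_{-s}-\Sigma_s\ge\eta/4.\tag{12}$$

Number the $M=|Z|/2$ pairs from Lemma 3(c). For $v\in[-1,1]^M$, let $\pi_v$ be the probability measure that gives the first and second points of pair $i$ the masses $(1+v_i)/(2M)$ and $(1-v_i)/(2M)$.

(i) Use the flat gadget. For $u\in\{\pm1\}^M$, define $A_u$ by $\mu_\pm=\pi_{\pm u}$, and define $B_v$ by $\nu_\pm=\pi_{\pm v}$. Sending $\pi_v$ to $\pi_u$ moves mass at least $\sum_i(1-u_iv_i)/(2M)$, at a price of at least $\eta$ per unit. Moving within the pairs attains both bounds. Hence
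$$\Sigma_\pm=\eta\big(1\mp\langle u,v\rangle/M\big).$$

Suppose that $u$ and $u'$ differ in at least $M/4$ places, and set $v=(u-u')/2$. Then $\langle u,v\rangle=-\langle u',v\rangle\ge M/4$. So (12) holds with $s=+$ for $(A_u,B_v)$ and with $s=-$ for $(A_{u'},B_v)$. The two patterns must therefore have different summaries. A greedy choice gives $e^{M/8}$ vectors at pairwise Hamming distance at least $M/4$. Thus $\Omega(M)=\Omega(\epsilon^{-\alpha(d)})$ bits are needed.

Now suppose that every $A_u$ has an $(\epsilon,1)$-compression with at most $k$ points. Round its coordinates to accuracy $\epsilon$ and its normalized weights to accuracy $\epsilon/k$, keeping the total. This takes $O(k\log(k/\epsilon))$ bits. It changes the EMD to any pattern of the same weight in a fixed ball by $O(\epsilon)$. For equal total weights, optimal transformations match the centroids, so they keep $B_v$ in a fixed ball. An optimal transformation for the rounded compression thus has error $O(\epsilon)$ for $A_u$. The bound on bits, with $\epsilon$ rescaled, gives $k\log(k/\epsilon)=\Omega(\epsilon^{-\alpha(d)})$.

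(ii) Use the lifted gadget. Define $A_u$ by $\mu_\pm=M\pi_{\pm u}$. Define $B_i$ by taking $\nu_+$ to be the unit mass at the first point of pair $i$. Then $B_i$ has $2d+1$ points, and the ratio of total weights is $O(M)$. For $s=u_i$, we have $\Sigma_s=0$ and $\Sigma_{-s}\ge\eta$. By (12), a valid output reveals $u_i$.

The scheme therefore solves the one-way INDEX problem on $M$ bits with probability $2/3$. This requires $\Omega(M)$ bits, even with shared randomness (Kremer, Nisan, and Ron 1999), and here $M=\Theta(\epsilon^{-\alpha(d-1)})$. $\square$

Theorems 1 and 2(i) determine the compression exponent whenever $\Gamma$ is at most polynomial in $1/\epsilon$. In (i), the second pattern need not have low doubling dimension. Part (ii) shows that requiring this of both patterns, with unequal weights allowed as in Definition 1, lowers the exponent by at most $\ell_d\le2^{-d/\lceil\rho\rceil}$.

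The same exponent answers two questions that do not involve rigid transformations.

**Theorem 3.** *Let $K$ be large enough in terms of $d$, and let $X$ range over the compact $(K,\rho)$-doubling subsets of $\mathbb B$.*

*(i) $\sup_XH(X,\epsilon)$ is $\Omega(\epsilon^{-\alpha})$ and $O(\epsilon^{-\alpha}\log^3\frac1\epsilon)$.*

*(ii) Let $\mu$ and $\nu$ be probability measures on $X$ and $\mathbb B$, and let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. If $\alpha>2$, the quadratic transport cost $W_2^2$ satisfies*
$$\sup_{X,\mu,\nu}\mathbb E\,\big|W_2^2(\hat\mu_n,\nu)-W_2^2(\mu,\nu)\big|=n^{-1/\alpha+o(1)}.$$

*Proof.* Both lower bounds use Lemma 3 with $k=d$, rescaled by constants.

(i) The upper bound is Lemma 1. For a nonempty $U\subset X$, let $f_U=\max_{x\in U}\big(F(x)+\langle y_x,\cdot-x\rangle\big)$. This function equals $F$ on $U$ and is at most $F-2^{-L-4}$ on $X\setminus U$. We obtain $2^{|X|}-1$ separated functions, and we take $2^L=\Theta(1/\epsilon)$.

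(ii) Theorem 2.2 of Hundrieser, Staudt, and Munk (2022) gives error $O(n^{-1/q})$ if the bounded $c$-concave potentials on $X$ have supremum-norm entropy $O(\epsilon^{-q})$ with $q>2$. For the quadratic cost $c$, each potential is $\|x\|^2$ minus a bounded Lipschitz convex function. By (i), every $q>\alpha$ is admissible.

For the lower bound, choose $L$ with $2n\le|X|=O(n)$. Let $\mu$ be uniform on $X$, and let $\nu$ be its image under $x\mapsto x+y_x$. The terms of (10) other than $\sigma$ have the same expectation for $\hat\mu_n$ as for $\mu$. The optimal $\sigma$-cost is zero for $\mu$. For $\hat\mu_n$ it is at least $\eta/2=\Omega(n^{-1/\alpha})$, because the sample misses at least half of $X$. $\square$

## 4 Conclusion

The exponent $\rho$ of Ding and Ye can be lowered in every fixed ambient dimension. Its optimal value is $\alpha(d)$, which approaches $\rho$ exponentially fast in $d/\rho$.

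These results concern the size of the compression as $\epsilon\to0$. The constants, including $K$ in the lower bounds, depend on $d$. The coloring in Lemma 2 comes from a counting argument, so we claim no improvement in running time. It would be useful to reach the same size in nearly linear time. It also remains open where the exponent lies in $[\alpha(d-1),\alpha(d)]$ when both patterns are required to have low doubling dimension.

## Appendix

**Lemma 5.** *For all $t_1,\dots,t_d\in[0,1]$, some $s\in[0,1]$ satisfies (5).*

*Proof.* Sort so that $t_1\ge\dots\ge t_d$, and put $t_j=1$ for $j\le0$. Let $T$ be the continuous function on $(-\infty,d]$ with $T(0)=0$ and slope $t_j$ on $[j-1,j]$. The difference $D(t)=T(t)-\alpha(t)$ vanishes for $t\le0$ and is linear between integers. So it attains its maximum at some $i\in\{0,\dots,d\}$.

Take $s=1-t_{i-m}$. The $j$-th summand in (5) is zero for $j\le i-m$. It is at most $t_{i-m}-t_j$ for $i-m<j\le i$, and at most $t_j$ for $j>i$. Indices $j\le0$ in the middle range contribute zero. The left side of (5) is therefore at most
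$$\rho(1-t_{i-m})+mt_{i-m}-\big(T(i)-T(i-m)\big)+T(d)-T(i).$$
Since $T(i-m)-\theta t_{i-m}=T(i-\rho)$, this equals $\rho+T(i-\rho)-2T(i)+T(d)$. By (1) and the choice of $i$, that is
$$\alpha(d)+D(i-\rho)+D(d)-2D(i)\le\alpha(d).\qquad\square$$
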